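# Lifted Planning with Overlapping Cliques: How Much Has to Be Counted Together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted planner Foreplan describes $n$ indistinguishable objects by one histogram per clique of the relational cost graph. When cliques overlap, these histograms forget how the cliques are joined. We ask what this costs, and how much is recovered by counting connected clusters of $j$ cliques together. For noisy models with unary variables and parent-closed cliques, we determine the worst-case exponent exactly. Clique histograms lose $\Theta(n^{-1/2})$ per object. If actions apply to the population as a whole, clusters lose $\Theta(n^{-j/2})$ over one transition, but $\Theta(n^{-\lceil\log_2(j+1)\rceil/2})$ over an infinite discounted horizon. Each further factor $\sqrt n$ in accuracy thus requires clusters twice as large. We also give the exponent for every horizon in between. With concurrent actions, the loss stays at $\Theta(n^{-1/2})$ even if each cluster omits only one clique. Our lower bounds extend to counts of arbitrary properties of an object.

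## 1 Introduction

The joint histogram of $n$ indistinguishable objects with $k$ Boolean attributes has $2^k$ buckets, and the number of buckets enters the exponent of a planner's runtime. Foreplan, by Marwitz et al. [1], therefore keeps one small histogram for each maximal clique of the *relational cost graph*. Cliques can overlap, however.

Consider a mayor who has two health measures and two districts. Each measure helps some citizens and harms others, and each citizen visits a random district every day. Today, the mayor must decide whether both measures go to the same district. Tomorrow, she sees the counts and picks the districts. If the measures help the same people, a lucky day for one is a lucky day for the other, so she should keep them together. If they help different people, she should separate them. Counting each measure's beneficiaries per district does not tell her which case she is in.

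She could count both cliques together. In a larger model, though, the merged cliques overlap again, and repeated merging leads back to the joint histogram. We therefore ask: *how good can a planner be that counts at most $j$ cliques together?*

**Contribution.** For the models of Section 2, we give a planner on clusters of $j$ cliques and obtain the following losses per object. Each upper bound holds for every model, and each is attained by some model.

| Actions | Horizon | Loss |
|---|---|---|
| propositional | $1$ | $\Theta(n^{-j/2})$ |
| propositional | $T$ | $\Theta(n^{-\omega_T(j+1)/2})$ |
| propositional | $\infty$ | $\Theta(n^{-\lceil\log_2(j+1)\rceil/2})$ |
| concurrent | any | $\Theta(n^{-1/2})$ |

Here, $\omega_T(m)$ is the least value of $\sum_t(p_t-1)$ over positive integers with $p_1\cdots p_T\ge m$. The deterioration with $T$ is caused by decisions: a fixed finite action sequence can be evaluated to within $O(n^{-j/2})$. We also show that, on a chain of $c$ cliques, the number of counts needed for infinite-horizon loss $o(n^{-s/2})$ is linear in $c$ and doubly exponential in $s$. With concurrent actions on a ring of $c$ cliques, loss $o(n^{-1/2})$ already needs $2^c-1$ counts.

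**Related Work.** Foreplan [1] builds on counting formulas from lifted inference [2]. The correctness argument for its state representation treats one parfactor at a time. Our results show that exact planning does not follow when cliques overlap, and they supply a tight guarantee for that case. The epidemic model of [1] has disjoint cliques and is unaffected.

The closest qualitative observation comes from rule-based biochemistry. There, fragments of molecules that suffice for the deterministic limit [3] need not suffice for finite populations, and exact stochastic reductions merge dependent sites transitively [4]. We quantify the range between these two extremes, for controlled systems.

Errors of order $n^{-1/2}$ are classical in mean-field control [5], and Theorem 1 adapts that argument. Gaussian corrections reach $\tilde O(1/n)$ for restless bandits under a uniqueness assumption [6]. These planners observe the joint histogram, whereas we obtain every order of accuracy from partial counts. Moment matching for a single sum of independent categorical variables is developed in [7, 8], and our one-transition upper bound is in that spirit. To our knowledge, the horizon trade-off, the doubling law and its collapse under concurrency are new.

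As tools, we borrow Graver bases [9], a standard smoothing estimate (see [10]), aggregation by representative states [11], and the min-sum rule for parity checks [12].

**Structure.** We first fix the model and analyze Foreplan itself. We then introduce cluster planning and prove matching bounds on its loss. Last, we turn to concurrent actions. The two longer proofs are in the appendix.

## 2 Preliminaries

In this section, we recap relational factored MDPs (rfMDPs) over one population and state our assumptions.

### 2.1 Unary Relational Factored MDPs

**Definition 1 (Unary rfMDP).** There are $n$ objects and a finite set $I$ of unary parameterized random variables (PRVs) with finite ranges. Their values give each object a *type* $x\in\mathcal X$. There is also a propositional state $e$ from a finite set $E$.

In each step, the planner picks a *propositional action* $a$ from a finite set $A$. If the model has *action PRVs*, the planner also sets them for each object separately, and we speak of *concurrent actions*. All next-state variables are then drawn independently. Each PRV of an object is drawn from a table indexed by $e$, $a$ and its *parents*, which are PRVs and action PRVs of the same object. The tables do not depend on $n$.

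By symmetry, a state is described by $e$ and the joint histogram $h\in\mathbb N^{\mathcal X}$. For $S\subseteq I$, we write $h_S$ for the marginal on $S$, also for signed vectors. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm.

### 2.2 Blocks, Values and Loss

The relational cost graph [1] joins two such PRVs if they occur together as inputs of a parfactor or a local reward function. We use its maximal cliques in the following closed form.

**Definition 2 (Blocks).** A model comes with distinct *blocks* $B_1,\dots,B_c$ covering $I$, each of size at most $w$, such that:

- **(A1)** A block contains all state parents of its members.
- **(A2)** For each action PRV, only one block contains a child of it.
- **(A3)** The reward per object $r(\mu,e,a)$ and the law $\rho(e'\mid\mu,e,a)$ of the next propositional state depend on $h$ only through $\mu=(h_B/n)_B$. They are defined for all tuples of distributions on the blocks and are $L$-Lipschitz in $\ell_1$. Moreover, $|r|\le L$, and $L$ is independent of $n$.
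- **(A4)** All entries of the PRVs' tables are positive.

Adding ancestors and merging cliques always establishes (A1) and (A2). Without (A1), counts can be wrong at leading order. For instance, if $X'$ and $Y'$ are noisy copies of separately counted PRVs, the counts do not determine the expected average of $X'Y'$. In all our lower bounds, the blocks are exactly the maximal cliques of unary PRVs.

**Example 1 (Two Measures).** Let $X,Y\in\{\pm1\}$ be the effects of the measures on a citizen, each flipping with probability $1/4$ per day. Let $Z\in\{\pm1\}$ be her district, redrawn uniformly. The mayor picks a sign $\varepsilon$ today and a district $b$ tomorrow. The local rewards are $X\cdot\mathbf 1[Z=b]$ and $Y\cdot\mathbf 1[Z=\varepsilon b]$, so the blocks are $\{X,Z\}$ and $\{Y,Z\}$.

Fix a discount $\gamma\in(0,1)$. Horizon $T$ means decisions and rewards at times $0,\dots,T$. Without action PRVs, $Q_0=r$, $V_T=\max_aQ_T$, and
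$$Q_{T+1}(h,e,a)=r(\mu,e,a)+\gamma\sum_{e'}\rho(e'\mid\mu,e,a)\,\mathbb E\,V_T(H',e'),\tag{1}$$
where $H'$ is the next histogram. With action PRVs, $Q_{T+1}(h,e,a)$ is also maximized over their values. The case $T=\infty$ is the limit.

The *loss* of a policy is its largest shortfall from $V_T$ over all initial states. We use the standard fact that acting greedily on action values with error at most $\zeta$ loses at most $2\zeta/(1-\gamma)$. Asymptotic notation refers to $n\to\infty$, with constants depending on the model and $\gamma$. We put $L'=L+L^2/(1-\gamma)$. Since $|V_T|\le L/(1-\gamma)$, the explicit dependence of (1) on $\mu$ is $L'$-Lipschitz.

## 3 Foreplan on Overlapping Cliques

Foreplan, run on the blocks, solves an abstract MDP. Its states consist of $e$ and a tuple $z$ of block histograms, which need not agree on overlaps. An action consists of $a$ and, for each bucket of each block, the number of objects receiving each assignment to the block's action PRVs. The next block histograms are drawn independently of each other.

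**Example 2.** In Example 1, the part of the total reward that depends on the decisions is $\frac b2\sum Z(X+\varepsilon Y)$. For the best $b$, it equals the absolute value of a simple random walk with one step per citizen with $X=\varepsilon Y$. A town with $X=Y$ throughout and a town with $X=-Y$ throughout can have the same block histograms. The right $\varepsilon$ gives about $5n/8$ steps tomorrow, and the wrong one about $3n/8$. The mayor loses order $\sqrt n$ in one of the two towns.

This is the worst that can happen.

**Theorem 1.** *For every horizon, with or without concurrent actions, Foreplan loses $O(n^{-1/2})$.*

*Proof.* Let $\hat V_t$ be the abstract values. Given tuples $z$ and $\tilde z$, list the objects of each block so that the two lists differ in $\|z_B-\tilde z_B\|/2$ positions. Copy an action from one list to the other, and couple the transitions at agreeing positions. The distance does not increase. By induction, $\hat V_t$ is $L'/((1-\gamma)n)$-Lipschitz in $z$.

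Each ground action induces an abstract action, and by (A2), every abstract action arises in this way. By (A1), each next block histogram has the same law in both MDPs. Its entries have variance at most $n$, so the two next tuples are at expected distance $O(\sqrt n)$. Corresponding action values at horizon $t$ therefore differ by at most $O(n^{-1/2})+\gamma\max|V_{t-1}-\hat V_{t-1}|$. Summing the geometric series proves the claim. ∎

## 4 Cluster Planning: Counting Cliques Together

To improve on Theorem 1, we enlarge the state representation. In Sections 4 and 5, all actions are propositional.

**Definition 3 (Cluster).** A *$j$-cluster* is a union of at most $j$ blocks whose intersection graph is connected. The *level-$j$ counts* of $h$ are its marginals on all $j$-clusters.

Level 1 is Foreplan's representation. In Example 1, level 2 is the joint histogram.

The *level-$j$ planner* fixes one representative histogram for each attainable vector of level-$j$ counts. In its abstract MDP, a transition starts from the representative and records $e'$ and the resulting level-$j$ counts. The planner solves this MDP by backward induction or linear programming and acts greedily.

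**Theorem 2.** *Suppose that the PRVs are Boolean and each block meets at most $\Delta$ blocks, itself included. Then there are $d_j\le c\,\Delta^{2j}2^{wj}$ level-$j$ counts. The abstract MDP can be built with a number of arithmetic operations polynomial in $(n+1)^{d_j}$, $|\mathcal X|$, $|E|$ and $|A|$.*

*Proof.* Each $j$-cluster is traced by a walk on the blocks with $2j-2$ steps, pauses allowed, and has at most $2^{wj}$ buckets. Representatives and transition probabilities are computed by adding one object at a time, keeping one table entry per count vector. ∎

For fixed $j$, $w$ and $\Delta$, the exponent of $n$ is thus linear in $c$, as it is for Foreplan. Next, we determine what the larger clusters buy.

## 5 Error Analysis of Cluster Planning

Define
$$\omega_T(j)=\min\Big\{\sum_{t=1}^T(p_t-1)\;:\;p_t\in\mathbb Z_{\ge1},\ \prod_{t=1}^Tp_t\ge j\Big\}.$$
In particular, $\omega_0(1)=0$, $\omega_0(j)=\infty$ for $j>1$, and $\omega_1(j)=j-1$. As $p\le2^{p-1}$, the value is $\omega_\infty(j):=\lceil\log_2j\rceil$ for all $T\ge\log_2j$. The function is nondecreasing in $j$ and nonincreasing in $T$, and
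$$\omega_{T+1}(pl)\le\omega_T(l)+p-1.\tag{2}$$

### 5.1 Bounding the Loss

We show that the value function is less sensitive to the counts of larger clusters. For a signed vector $\delta$ and $\theta\in(0,1)$, let
$$|\delta|_j=\sum_{S\text{ a }j\text{-cluster}}\|\delta_S\|,\qquad N_T(\delta)=\sum_{j=1}^c\theta^{\omega_T(j)}|\delta|_j,$$
with $\theta^\infty=0$. These are seminorms, and $|\delta|_1=N_0(\delta)\le N_1(\delta)\le\dots\le N_\infty(\delta)$.

We call a transition kernel $P$ on $\mathcal X$ *local* if:

1. all its entries are positive;
2. for each union $S$ of blocks, the law of $x'_S$ depends only on $x_S$;
3. given $x$, the restrictions of $x'$ to two disjoint unions of blocks are independent.

For fixed $e$ and $a$, the kernel of an object is local by (A1) and (A4). We write $Pf(h)=\mathbb Ef(H')$, where all objects move independently according to $P$.

**Lemma 3.** *For every local $P$, there is a constant $K$ with the following property. Let $n\ge K$, $n^{-1/2}\le\theta<1$ and $0\le T<\infty$. If a function $f$ of the joint histogram is $1$-Lipschitz for $N_T$, then $Pf$ is $\big(1+K/(\theta\sqrt n)\big)$-Lipschitz for $N_{T+1}$.*

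*Proof Sketch.* A Graver basis reduces the claim to histograms that differ in boundedly many objects. The remaining objects smooth $f$, so that moments of order $p$ are damped by $n^{-(p-1)/2}$. Such moments of level-$l$ counts depend only on the previous level-$pl$ counts, which leads to (2). The full proof is in Appendices A.1 and A.2. ∎

The lemma asks for no smoothness beyond a Lipschitz bound, so it can be iterated through the maximum over actions.

**Theorem 4.** *Let $1\le j<c$ and $1\le T\le\infty$. If $h$ and $\tilde h$ have the same level-$j$ counts, then*
$$|Q_T(h,e,a)-Q_T(\tilde h,e,a)|=O\big(n^{-\omega_T(j+1)/2}\big).$$
*The loss of the level-$j$ planner obeys the same bound. The constants do not depend on $T$.*

*Proof.* Take $K$ valid for all $e$ and $a$. Choose $\Lambda\ge1$ with $\gamma':=\gamma(1+K/\Lambda)<1$, and let $\theta=\Lambda/\sqrt n$ for large $n$.

Suppose that $V_T$ is $M$-Lipschitz for $N_T$. By (1) and Lemma 3, $Q_{T+1}$ is $(L'/n+\gamma'M)$-Lipschitz for $N_{T+1}$, and so is $V_{T+1}$. By induction, $Q_T$ is $L'/((1-\gamma')n)$-Lipschitz for $N_T$. This passes to $T=\infty$. If $|h-\tilde h|_j=0$, then $N_T(h-\tilde h)=O(n\theta^{\omega_T(j+1)})$. Since $\omega_T(j+1)\le j<c$, the first claim follows.

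Call the resulting bound $\zeta$. It also holds at all horizons $t\le T$. Comparing a histogram with its representative shows that the error of the abstract action values at horizon $t$ is at most $\zeta$ plus $\gamma$ times the error at horizon $t-1$. It is therefore at most $\zeta/(1-\gamma)$. ∎

Without decisions, the exponent does not deteriorate with the horizon.

**Corollary 5.** *Fix a finite action sequence. Two states with the same $e$ and the same level-$j$ counts have expected returns within $O(n^{-j/2})$.*

*Proof.* Fix $t\ge1$ and $e_1,\dots,e_t$. Regard the values of a PRV at times $1,\dots,t$ as a single value, and encode initial types as constant trajectories. The kernel that draws a new trajectory, starting from the last value of the old one, is local. The contribution of $e_1,\dots,e_t$ to the expected reward at time $t$ is the expectation, under this kernel, of
$$r(\mu_t,e_t,a_t)\prod_{s<t}\rho(e_{s+1}\mid\mu_s,e_s,a_s).$$
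Here, $\mu_0$ is the same for both states. This function is $O(1/n)$-Lipschitz for $N_0$. Apply Lemma 3 once with $\theta=n^{-1/2}$, and sum the finitely many contributions. ∎

### 5.2 Matching the Bound

For lower bounds, we allow far more than cluster counts.

**Definition 4 (Count Representation).** A *count representation* $\Phi$ is a family of subsets of $\mathcal X$, independent of $n$. It records the number of objects in each subset. It *covers* a function $\sigma:\mathcal X\to\mathbb R$ if $\sigma$ is a linear combination of their indicators and the constant $1$. A policy *uses* $\Phi$ if the law of its first propositional action depends on the state only through $e$ and these counts.

All other choices of such a policy may depend on the complete ground history.

Write $\langle\sigma,h\rangle=\sum_x\sigma(x)h(x)$. For a function $F$ on $\{-n,-n+2,\dots,n\}$, let $F^{\rm e}$ and $F^{\rm o}$ be its even and odd parts. We say that $F$ has *slope $d$* if $F^{\rm o}(s+2)-F^{\rm o}(s)\ge2d$ throughout. Then $F^{\rm o}(s)\ge ds$ for $s\ge0$.

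**Lemma 6.** *Let $\sigma$ be a nonempty product of distinct $\pm1$-valued PRVs. Suppose that the action in some state $e_0$ is a sign $\varepsilon$, and that $Q_T(h,e_0,\varepsilon)=F(\varepsilon\langle\sigma,h\rangle)/n$, where $F$ has slope $d_n>0$. If $\Phi$ does not cover $\sigma$, every policy using $\Phi$ loses $\Omega(d_n)$.*

*Proof.* There is an integer vector $\delta$, orthogonal to $1$ and to all the indicators, with $\langle\sigma,\delta\rangle>0$. Let $g$ be a histogram with all entries within $1$ of $n/|\mathcal X|$, so that $\langle\sigma,g\rangle=O(1)$. For some integer $k=\Theta(n)$, both $h^\pm=g\pm k\delta$ are histograms. They have the same counts, and $\langle\sigma,h^\pm\rangle=\pm\Theta(n)$. In one of them, the policy picks the wrong sign with probability at least $1/2$. That choice costs $2|F^{\rm o}(\langle\sigma,h^\pm\rangle)|/n=\Omega(d_n)$. ∎

The *chain* has $\pm1$-valued PRVs $Z_0,\dots,Z_c,X_1,\dots,X_c$ and blocks $B_i=\{Z_{i-1},X_i,Z_i\}$. Its relational cost graph is a path of triangles.

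**Theorem 7.** *Let $1\le D\le T$, let $p_1,\dots,p_D\ge2$ be integers with product $m\le c$, let $0\le l\le c-m$, and let $J\subseteq\{l+1,\dots,l+m\}$. There is a model on the chain, with additive local rewards, in which every policy using $\Phi$ loses*
$$\Omega\big(n^{-\sum_t(p_t-1)/2}\big),$$
*unless $\Phi$ covers $\sigma=Z_lZ_{l+m}\prod_{i\in J}X_i$.*

*Proof Sketch.* We nest the mayor's decision in a tree with branching $p_1,\dots,p_D$. At each time, the planner splits the sign of each node among its children. A node with $p$ children passes on their slope, multiplied by $\Omega(n^{-(p-1)/2})$. Lemma 6 then applies at the root. The full proof is in Appendix A.3. ∎

**Corollary 8.** *For all $j\ge1$ and $1\le T\le\infty$, there is a model in which every policy using the level-$j$ counts loses $\Omega(n^{-\omega_T(j+1)/2})$.*

*Proof.* Take factors attaining $\omega_T(j+1)$ and drop those equal to $1$. Let $c=m>j$ and $J=\{1,\dots,m\}$. Each $j$-cluster misses some $X_i$. The indicators of its buckets are therefore orthogonal to $\sigma$, so $\sigma$ is not covered. ∎

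No other choice of counts, made from the graph alone, changes the picture.

**Corollary 9.** *For an integer $s\ge1$ and $1\le T\le\infty$, let $m$ be the largest integer with $\omega_T(m)\le s$. Thus $m=s+1$ for $T=1$, and $m=2^s$ for $T=\infty$. Let $c>m$, and let $\Phi$ be a smallest count representation that permits loss $o(n^{-s/2})$ in every model on the chain. Then*
$$(c-m+1)\,2^m\le|\Phi|\le(c-m+1)\,2^{2m+1}.$$

*Proof.* By maximality, $m=\prod_tp_t$ for at most $T$ factors with $\sum_t(p_t-1)\le s$. By Theorem 7, $\Phi$ covers $(c-m+1)2^m$ distinct nonconstant monomials. Together with $1$, these are linearly independent. Conversely, the histograms of the $c-m+1$ windows of $m$ consecutive blocks determine the level-$m$ counts. By Theorem 4, they permit loss $O(n^{-(s+1)/2})$. ∎

## 6 Concurrent Actions: No Gain from Larger Clusters

With concurrent actions, the optimal planner solves a small optimization problem for each object. Its optimum can depend on all blocks at once, even though every action PRV acts on only one.

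The *ring* has $c\ge4$ blocks $B_i=\{Z_{i-1},X_i,Y_i,Z_i\}$, with indices modulo $c$, and action PRVs $U_1,\dots,U_c$. All values are $\pm1$.

**Theorem 10.** *Let $T\ge1$, and let $J\subseteq\{1,\dots,c\}$ be nonempty. There is a model on the ring, with additive local rewards, in which every policy using $\Phi$ loses $\Omega(n^{-1/2})$, unless $\Phi$ covers $\sigma=\prod_{i\in J}X_i$.*

*Proof.* In each transition, $Z_i'$ is uniform, while $X_i'$ and $Y_i'$ are copies of $X_i$ and $U_i$, flipped with probability $1/4$. At time $0$, the propositional action is a sign $\varepsilon$, which is stored in $e$ along with a clock. Let $\xi_i=X_i$ for $i\in J$ and $\xi_i=1$ otherwise, and multiply $\xi_1$ by $\varepsilon$. At time $1$, the planner picks signs $b_1,\dots,b_c$, and each object earns
$$\sum_ib_iZ_i(\xi_iY_i+Y_{i+1}).$$
This is the sum of the local rewards $b_iZ_i\xi_iY_i+b_{i-1}Z_{i-1}Y_i$ on the blocks $B_i$. There are no other rewards. Conditions (A1)–(A4) hold.

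Let $R_k$ be a simple random walk after $k$ steps. For the best $b_i$, the $i$-th term, summed over the objects, is distributed as $2|R_{K_i}|$. Here, $K_i$ counts the objects with $\xi_iY_iY_{i+1}=1$ at time $1$ and is independent of the walk.

Say that an object *satisfies* $i$ if $\xi_iU_iU_{i+1}=1$ at time $0$. Objects contribute to $K_i$ independently. They do so with probability $(1+\lambda_i)/2$ if they satisfy $i$, and $(1-\lambda_i)/2$ otherwise, where $\lambda_i\in\{1/8,1/4\}$. We have
$$\mathbb E|R_{k+1}|-\mathbb E|R_k|=\Pr(R_k=0),$$
which is at least $1/\sqrt{2n}$ for even $k\le n$. For $n\ge2$, the contribution of any $n-1$ objects to $K_i$ is even with probability at least $3/8$. Hence, one more object satisfying $i$ raises the expected total reward by at least $d=3/(32\sqrt{2n})$.

For each object, $\prod_i\xi_iU_iU_{i+1}=\varepsilon\sigma$, and the choice of the $U_i$ can realize every sign pattern with this product. The optimal expected total reward is thus a function $M(q)$ of the number $q$ of objects with $\varepsilon\sigma=-1$. Such an object violates some $i$, whereas any other object can satisfy all $i$. Replacing one object in an optimal assignment gives $M(q-1)\ge M(q)+d$. Lemma 6 now applies to $F(s)=\gamma M((n-s)/2)$, which has slope $\gamma d/2$. ∎

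**Corollary 11.** *On the ring, the worst-case loss of planning with level-$j$ counts is $\Theta(n^{-1/2})$ for every $1\le j<c$. A count representation that permits loss $o(n^{-1/2})$ in every model on the ring has at least $2^c-1$ counts.*

*Proof.* Theorem 1 gives the upper bound. As in Corollary 8, the level-$(c-1)$ counts do not cover $X_1\cdots X_c$. For the second claim, let $J$ range over all nonempty sets and use linear independence. ∎

The collapse is due to concurrency alone. If each $U_i$ must take the same value for all objects, Theorem 4 with $T=1$ gives loss $O(n^{-j/2})$ in the same model.

## 7 Conclusion

Histograms on overlapping cliques do not support exact planning, but they are accurate to $O(n^{-1/2})$ per object. The price of one more factor $\sqrt n$ depends on the task. Evaluating a fixed plan needs at most one more clique per cluster. Adaptive planning needs twice as many cliques, and planning with concurrent actions can need all of them.

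Our bounds concern the worst case and the exponent of $n$. The constants from the Graver basis may be large, and the hard models rely on actions that tie at leading order. Explicit constants, typical models, deterministic PRVs and PRVs with several logical variables are left for future work.

## References

[1] F. A. Marwitz, T. Braun, R. Möller, M. Gehrke. Lifted forward planning in relational factored Markov decision processes with concurrent actions. AAMAS 2026. arXiv:2505.22147.

[2] B. Milch, L. Zettlemoyer, K. Kersting, M. Haimes, L. Kaelbling. Lifted probabilistic inference with counting formulas. AAAI 2008.

[3] V. Danos, J. Feret, W. Fontana, R. Harmer, J. Krivine. Abstracting the differential semantics of rule-based models: exact and automated model reduction. LICS 2010.

[4] J. Feret, T. Henzinger, H. Koeppl, T. Petrov. Lumpability abstractions of rule-based systems. *Theoretical Computer Science*, 2012. arXiv:1011.0496.

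[5] N. Gast, B. Gaujal. A mean field approach for optimization in discrete time. *Discrete Event Dynamic Systems*, 2011.

[6] C. Yan, W. Wang, L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

[7] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 2015.

[8] I. Diakonikolas, D. Kane, A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. STOC 2016. arXiv:1511.03592.

[9] J. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming*, 1975.

[10] A. Röllin, N. Ross. Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli*, 2015.

[11] J. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.

[12] N. Wiberg. *Codes and Decoding on General Graphs.* PhD thesis, Linköping University, 1996.

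## A Omitted Details

### A.1 Moves, Coordinates and Smoothing

In Appendices A.1 and A.2, constants depend only on $\mathcal X$, the blocks and $P$. They do not depend on $n$, $\theta$, $T$ or $f$.

Let $\mathcal L$ be the lattice of integer vectors on $\mathcal X$ with sum zero. The *level* $\operatorname{lev}\delta$ of $\delta\in\mathcal L$ is the least $j$ with $|\delta|_j\ne0$, or $\infty$ if there is none. Put $\omega_T(\infty)=\infty$. For $\delta$ in any fixed finite subset of $\mathcal L$,
$$\theta^{\omega_T(\operatorname{lev}\delta)}\le N_T(\delta)=O\big(\theta^{\omega_T(\operatorname{lev}\delta)}\big).\tag{3}$$

**Moves.** Write $\delta'\sqsubseteq\delta$ if, for every $S\subseteq I$, each entry of $\delta'_S$ lies between $0$ and the corresponding entry of $\delta_S$. By Dickson's lemma, applied in each orthant, the set $\mathcal G$ of minimal nonzero elements of $\mathcal L$ is finite. This is a Graver basis [9]. Repeatedly subtracting minimal elements writes any $\delta\in\mathcal L$ as a sum of $\delta_i\in\mathcal G$ with no cancellation in any marginal. Hence, for all $T$,
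$$N_T(\delta)=\sum_iN_T(\delta_i).\tag{4}$$
If $\delta=h-\tilde h$, the partial sums $\tilde h+\delta_1+\dots+\delta_i$ lie entrywise between $\tilde h$ and $h$. They are therefore histograms.

**Coordinates.** Let $\mathcal L_j=\{\delta\in\mathcal L:|\delta|_j=0\}$. These are nested kernels of integer linear maps, so successive quotients are torsion-free. Thus, $\mathcal L$ has a basis $v_1,\dots,v_k$ that contains a basis of each $\mathcal L_j$. Let $l_i=\operatorname{lev}v_i$, and let $y_i(v)$ be the coordinates of $v\in\mathcal L$. Then
$$y_i(v)=0\quad\text{whenever } l_i<\operatorname{lev}v.\tag{5}$$
For finite $l_i$, the functional $y_i$ vanishes on $\mathcal L_{l_i}$. It is therefore a linear combination of level-$l_i$ counts.

**Smoothing.** Let $\Delta_iF(g)=F(g+v_i)-F(g)$, and let $\Delta^\beta=\prod_i\Delta_i^{\beta_i}$. Let $G$ be the next histogram of at least $n/2$ objects. For each fixed multi-index $\beta$ and every bounded $F$,
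$$|\mathbb E\,\Delta^\beta F(G)|=O(n^{-|\beta|/2})\sup|F|.\tag{6}$$

To see this, fix two distinct types. As $P$ is positive, each object's transition is, with a fixed positive probability, a fair coin toss between them. Condition on which objects toss the coin, say $q$ of them, and on the outcomes of the others. Moving one unit between the two types then shifts a $\mathrm{Bin}(q,1/2)$ law. By unimodality, this changes the law by $O((q+1)^{-1/2})$ in $\ell_1$, which averages to $O(n^{-1/2})$ for any group of $\Omega(n)$ objects. By the triangle inequality, the same holds for a shift by $v_i$.

Now split the objects into $|\beta|$ nearly equal groups, and move one difference operator onto the law of each group. The $\ell_1$ norm is submultiplicative under convolution, which gives (6).

### A.2 Proof of Lemma 3

Let $\eta=1/(\theta\sqrt n)$, so that $n^{-1/2}\le\eta\le1$. By (4), it suffices to compare histograms with $\delta=h-\tilde h\in\mathcal G$. Extend $f$ to all integer vectors $g$ of sum $n$ by $\min_{h'}\{f(h')+N_T(g-h')\}$, where $h'$ ranges over histograms. This extension is still $1$-Lipschitz for $N_T$.

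Write $h=h_0+\delta^+$ and $\tilde h=h_0+\delta^-$, where $\delta^\pm$ are the positive and negative parts of $\delta$. Then $h_0\ge0$ has $n-O(1)$ objects. Let $G$, $Y$ and $\tilde Y$ be independent next histograms of $h_0$, $\delta^+$ and $\delta^-$. Define
$$\varphi(v)=\mathbb Ef(G+\delta^-+v)\quad(v\in\mathcal L),\qquad W=Y-\delta^-,\qquad\tilde W=\tilde Y-\delta^-.$$
The function $\varphi$ is $1$-Lipschitz for $N_T$, and
$$Pf(h)-Pf(\tilde h)=\mathbb E\varphi(W)-\mathbb E\varphi(\tilde W).\tag{7}$$

**Step 1: Interpolation.** Fix an integer $b$ such that the box $\{v:|y_i(v)|\le b\text{ for all }i\}$ contains $\mathcal G$ and all possible values of $W$ and $\tilde W$. On this box, Newton's formula gives
$$\varphi=\sum_{\beta\in\{0,\dots,2b\}^k}\Delta^\beta\varphi\Big(-b\sum_iv_i\Big)\prod_i\binom{y_i+b}{\beta_i}=\sum_\alpha c_\alpha y^\alpha.$$
Only terms with $\beta\ge\alpha$ contribute to $c_\alpha$.

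For $\alpha\ne0$, let $l(\alpha)=\max\{l_i:\alpha_i>0\}$, and let $i$ attain the maximum. We have $|\Delta_if|\le N_T(v_i)$. Applying (6) to the other $|\beta|-1$ differences and using (3) gives
$$|c_\alpha|=O\big(\theta^{\omega_T(l(\alpha))}\,n^{-(|\alpha|-1)/2}\big).\tag{8}$$
In particular, $c_\alpha=0$ if $\omega_T(l(\alpha))=\infty$.

**Step 2: Matching moments.** Let $p=|\alpha|$ and $l=l(\alpha)<\infty$. We claim that
$$\mathbb Ey^\alpha(W)=\mathbb Ey^\alpha(\tilde W)\quad\text{if }pl<\operatorname{lev}\delta.$$

The two sides are expectations of the same polynomial, of degree at most $p$, in the level-$l$ counts of $Y$ and of $\tilde Y$. It therefore suffices to compare joint cumulants of order $q\le p$. Take counts on $l$-clusters $S_1,\dots,S_q$. Cumulants add over independent objects, so the difference is $\sum_x\delta(x)\kappa(x)$. Here, $\kappa(x)$ is the joint cumulant of the $q$ bucket indicators for one object of current type $x$.

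If the clusters split into two nonempty groups with disjoint unions, then $\kappa=0$ by independence. Otherwise, $S=\bigcup_iS_i$ is a $pl$-cluster. Then $\kappa(x)$ depends only on $x_S$, and $\delta_S=0$. In both cases, the difference vanishes.

**Step 3: Nonlinear terms.** By Step 2, a monomial with $p\ge2$ contributes to (7) only if $pl\ge\operatorname{lev}\delta$. In that case, (8), (2) and (3) give
$$|c_\alpha|=O\big(\eta^{p-1}\theta^{\omega_T(l)+p-1}\big)=O\big(\eta\,\theta^{\omega_{T+1}(\operatorname{lev}\delta)}\big)=O(\eta)\,N_{T+1}(\delta).$$
There are boundedly many monomials, each bounded on the box. Together, they contribute $O(\eta)N_{T+1}(\delta)$.

**Step 4: The linear term.** Let $\psi$ be the homogeneous linear part of the polynomial, and let $v\in\mathcal G$. By (5), every nonconstant monomial that does not vanish at $v$ has $l(\alpha)\ge\operatorname{lev}v$. By (8) and (3), the nonlinear terms at $v$ sum to $O(n^{-1/2})N_T(v)$. Thus,
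$$|\psi(v)|\le|\varphi(v)-\varphi(0)|+O(\eta)N_T(v)\le(1+O(\eta))\,N_T(v).$$
This bound extends to $\mathcal L$ by (4), and to the real span of $\mathcal L$ by homogeneity and continuity.

The contribution of $\psi$ to (7) is $\psi(\delta P)$, where $\delta P=\mathbb EY-\mathbb E\tilde Y$. By locality, for each cluster $S$, the vector $(\delta P)_S$ is the image of $\delta_S$ under a stochastic matrix. Hence, $N_T(\delta P)\le N_T(\delta)\le N_{T+1}(\delta)$.

Adding Steps 3 and 4 gives $|Pf(h)-Pf(\tilde h)|\le(1+O(\eta))N_{T+1}(\delta)$. ∎

### A.3 Proof of Theorem 7

**The model.** For $l<i\le l+m$, let $\sigma_i=Z_{i-1}X_iZ_i$ if $i\in J$, and $\sigma_i=Z_{i-1}Z_i$ otherwise. Build a tree of intervals with root $\{l+1,\dots,l+m\}$. Each node at depth $t-1$ is split into $p_t$ consecutive intervals of equal length, so the leaves are singletons at depth $D$.

For a node $v$, let $\sigma_v=\prod_{i\in v}\sigma_i$. All $Z$'s in this product cancel except the two at the ends. At the root, $\sigma_v=\sigma$. Call $Z_i$ a *$t$-cut* if $i$ and $i+1$ lie in different siblings at depth $t$.

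The propositional state holds a clock, which stops at $D+1$, and the signs chosen so far. We start in the state $e_0$ with clock $0$.

- At time $0$, the planner picks a sign for the root.
- In the transition to time $t$, all $t$-cuts are redrawn uniformly. Every other PRV flips with probability $1/4$.
- At time $t\in\{1,\dots,D\}$, the planner picks a sign $\varepsilon_v$ for each node at depth $t$. The last sibling's sign is forced, so that the signs of siblings multiply to the sign of their parent.
- At time $D$, each object earns $\sum_i\varepsilon_i\sigma_i$. All other rewards are zero.

The reward is a sum of local functions with scopes $B_i$, and (A1)–(A4) hold.

**One transition.** Let $v$ be a node at depth $t-1$ with children $v_1,\dots,v_p$. Consider one object's values $y_k=\sigma_{v_k}$ at time $t$. The product over a nonempty proper subset of the children contains some $t$-cut exactly once, so its mean is zero. The product over all children contains no $t$-cut. Its mean is $\lambda_v\sigma_v$, with $\sigma_v$ evaluated at time $t-1$ and a constant $\lambda_v\in(0,1/2]$. The law of $y\in\{\pm1\}^p$ is therefore
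$$2^{-p}(1+\lambda_v\sigma_v\,y_1\cdots y_p).$$

**The value function.** For a leaf, let $F_v(s)=s$. For an inner node, write $F_k=F_{v_k}$. Given signs $s_1,\dots,s_n$ with sum $s$, let $W\in\mathbb Z^p$ be the sum of $n$ independent vectors with laws $2^{-p}(1+\lambda_vs_o\,y_1\cdots y_p)$, for $o=1,\dots,n$. Define
$$F_v(s)=\mathbb E\max_{\varepsilon_1\cdots\varepsilon_p=1}\sum_kF_k(\varepsilon_kW_k).$$

The signs do not affect the objects, and the choices below different nodes are unconstrained by each other. We can absorb $\varepsilon_v$ into $y_1$ and the first child's sign. Backward induction then shows that, after the decision at time $t$, the optimal expected total reward at time $D$ is $\sum_vF_v(\varepsilon_v\langle\sigma_v,h\rangle)$, summed over the nodes at depth $t$. In particular,
$$Q_T(h,e_0,\varepsilon)=\gamma^DF_{\rm root}(\varepsilon\langle\sigma,h\rangle)/n.$$

Leaves have slope $1$. By Lemma 6, it remains to show the following: *if all $F_k$ have slope $d>0$, then $F_v$ has slope $\Omega(d\,n^{-(p-1)/2})$.*

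**The odd part.** Let $u_k=|F_k^{\rm o}(W_k)|$. The maximum is attained by aligning each $\varepsilon_k$ with $W_k$ and, if the parity is wrong, giving up the smallest term. It equals
$$\Big[\sum_k\big(F_k^{\rm e}(W_k)+u_k\big)-\min_ku_k\Big]+\Big(\prod_k\operatorname{sgn}W_k\Big)\min_ku_k.$$
Negating all $s_o$ has the same effect on the law of $W$ as negating $W_1$. This preserves the bracket and negates the last term. Hence,
$$F_v^{\rm o}(s)=\int_0^\infty\mathbb E\prod_k\chi_{k,\tau}(W_k)\,d\tau,\qquad\chi_{k,\tau}(z)=\operatorname{sgn}(z)\,\mathbf 1\big[|F_k^{\rm o}(z)|>\tau\big].$$
Each $\chi_{k,\tau}$ is nondecreasing, because $F_k^{\rm o}$ is odd and increasing.

Change one $s_o$ from $-1$ to $+1$, and let $W^*$ be the sum over the other $n-1$ objects. The law of the changed object increases by $2^{1-p}\lambda_v\,y_1\cdots y_p$. Summing over $y$ gives
$$F_v^{\rm o}(s+2)-F_v^{\rm o}(s)=2^{1-p}\lambda_v\int_0^\infty\mathbb E\prod_k\big[\chi_{k,\tau}(W_k^*+1)-\chi_{k,\tau}(W_k^*-1)\big]\,d\tau.\tag{9}$$
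Every factor is nonnegative.

**The slope.** Let $0<\tau<d\sqrt n$. Since $F_k^{\rm o}(z)\ge dz$ for $z\ge0$, the least $z$ with $\chi_{k,\tau}(z)=1$ lies in $[1,\sqrt n+2]$. Call it $b_k+1$. On the event $W^*=b$, the product in (9) is at least $1$. We show that $\Pr(W^*=b)=\Omega(n^{-p/2})$, uniformly in $\tau$ and the $s_o$.

As $\lambda_v\le1/2$, each object's law is an equal mixture of the uniform law and the law $2^{-p}(1+2\lambda_vs_o\,y_1\cdots y_p)$. The latter has centered coordinates, since $p\ge2$. With probability at least $1/2$, at least $(n-1)/2$ of the other objects use the uniform law. Given which objects do, Markov's inequality shows that the sum of the rest has Euclidean norm at most $\sqrt{2pn}$ with probability at least $1/2$.

The uniform objects contribute $p$ independent simple random walks of length $\Theta(n)$. Each has to hit a prescribed point of size $O(\sqrt n)$, which has the correct parity because $b_k\equiv n-1\pmod2$. By Stirling's formula, each does so with probability $\Omega(n^{-1/2})$. This proves the bound on $\Pr(W^*=b)$.

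Integrating over $0<\tau<d\sqrt n$, the right side of (9) is $\Omega(d\sqrt n\cdot n^{-p/2})=\Omega(d\,n^{-(p-1)/2})$, as required. ∎
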